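# A Simpler Approximation Scheme for the Planar Capacitated Vehicle Routing Problem with Disjoint Time Windows and Splittable Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-depot vehicle routing in the Euclidean plane with $n$ customers, splittable demand, capacity $q$, and $p$ disjoint time windows that constrain only the order of service. By a theorem of Khachay and Ogorodnikov, for fixed $\varepsilon$ a $(1+\varepsilon)$-approximate solution can be found in polynomial time when $\max\{p,q\}\le 2^{\log^\delta n}$ for some $\delta=O(\varepsilon)$, and for fixed $p$ and $q$ the problem has an Efficient Polynomial Time Approximation Scheme (EPTAS). Their proof combines a ring decomposition with an external Quasi-Polynomial Time Approximation Scheme (QPTAS). We give a simpler, self-contained proof. One averaging argument yields the decomposition, and an elementary dynamic program, justified by exchanging tails of routes, replaces the external scheme. The proof also allows $\delta$ to be an absolute constant.

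**Keywords:** Capacitated vehicle routing · Time windows · Splittable demand · Approximation scheme

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP), which goes back to Dantzig and Ramser [5], vehicles of capacity $q$ leave a depot, serve $n$ customers and return. The total distance is to be minimized. In the version with Time Windows and Splittable Demand (CVRPTW-SD), every customer belongs to one of $p$ consecutive windows, and several vehicles may share its demand.

Khachay and Ogorodnikov [11] gave an approximation scheme for the planar single-depot CVRPTW-SD. Let $N$ be the number of routes needed if each route serves only one customer. For fixed $\varepsilon$, their scheme takes time $O(n\log N)$ when $\max\{p,q\}\le 2^{\log^\delta n}$ for some $\delta=O(\varepsilon)$. For fixed $p$ and $q$, it is an EPTAS. Their proof uses ten lemmas to reduce the problem to small instances, and passes these to the QPTAS of Song, Huang and Du [14] and to a tour partition heuristic.

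**Our Contribution.** For the same problem and every $\varepsilon\in(0,1)$, we find a $(1+\varepsilon)$-approximate solution deterministically in time
$$O(n\log n)+2^{(2^{1/\varepsilon}\log 2pq)^{c}}\log 2N,\tag{1}$$
where $c$ is an absolute constant. This implies the time bound of [11] and both statements above.

The proof has two parts. Lemmas 1–4, a few lines each, replace the whole reduction of [11]. They use no gray rings, tour partitioning or traveling salesman estimates. Lemmas 5–8 replace the external QPTAS. They use no patching lemma, no linear program and no second algorithm for dropped customers. The only outside tools are flow decomposition and the inequalities of Markov and Chernoff.

Section 2 reviews earlier work and Sect. 3 states the problem. Section 4 outlines the proof, and Sect. 5 collects known facts. The scheme is developed in Sect. 6 and its running time is bounded in Sect. 7. Section 8 concludes.

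## 2 Related Work

Polynomial time approximation schemes for the planar unit-demand CVRP were obtained for successively larger capacities by Haimovich and Rinnooy Kan [8], Asano et al. [3], and Adamaszek, Czumaj and Lingas [1]. The last of these reaches $q\le2^{\log^{\delta(\varepsilon)}n}$ by calling the QPTAS of Das and Mathieu [6], which builds on Arora's method [2]. Faster quasi-polynomial schemes are due to Jayaprakash and Salavatipour [9] and to Sitters [13].

For time windows and unit demand, Song et al. [14] gave a QPTAS, and Khachay and Ogorodnikov [10] gave an EPTAS for fixed $p$ and $q$. The paper [11] combines [1] with [14]. It invokes [14] with a time bound that does not involve $p$, although $p$ may grow. Our Theorem 2 proves the required bound directly.

Several of our ingredients are borrowed.

- The radial lower bound is from [8]. The polar grid and the forest argument are from [1], and were adapted to this problem in [11].
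- Lemma 4 is a discrete form of Sitters' decomposition [13, Lemma 1]. Randomly shifted bands also appear in [4].
- Imposing one capacity constraint on all routes with a common itinerary is Sitters' idea [13]. He restores individual capacities by rounding a linear program, whereas we use an intermediate value argument.
- The shifted quadtree is from [2], and obtaining extra vehicles from a random sample of routes is from [9]. The choice of marks in Lemma 6 is a form of linear grouping [7].

To our knowledge, the handovers that deal with time windows in Lemmas 6 and 7 have not been used for this problem before.

## 3 Problem Statement

We use the model of [11]. An instance consists of a depot $y$, placed at the origin, a set of $n$ customers in the plane, and an integer capacity $q$. Customer $x$ has a positive integer demand $d(x)$ and a window $t(x)\in\{1,\dots,p\}$, also called its *time*.

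A *route* starts and ends at $y$, visits customers in non-decreasing order of time, and delivers integer amounts that total at most $q$. Thus travel takes no time and waiting is free. A *solution* is a collection of routes that meets all demands. Its cost is its Euclidean length, and $\mathrm{OPT}$ is the least cost. A route is *trivial* if it visits one customer. Put
$$r(x)=|xy|,\qquad r_{\max}=\max_x r(x),\qquad N=\sum_x\lceil d(x)/q\rceil\ge n .$$

By the triangle inequality, a customer may be regarded as $d(x)$ coincident customers of unit demand. Elementary operations on real numbers have unit cost, and identical routes are output once, with their multiplicity. Logarithms are binary.

## 4 Main Idea

**Preprocessing and Rounding.** Customers very near the depot are served separately. The others are moved to a polar grid.

**Decomposition.** We divide the grid into concentric bands. An edge between different bands is sent through the depot, which is cheap on average over the position of the bands. Each band reduces to an instance whose total demand is polynomial in $pq/\varepsilon$.

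**Convoys.** Vehicles that stay close together can balance their loads by exchanging tails, so only their total load matters. Some near-optimal solution for a band consists of few such groups, and we guess their itineraries.

**Dissection.** We fill in the itineraries by dynamic programming over boxes in space and time. The obstacle is that a cut in space may be crossed at many different times. If a square contains few vehicles compared with the number of crossings, we can afford to cut it in time first. If it contains many, a small sample of them pays for spare vehicles. A spare then takes over the work of each crossing vehicle, and the exact crossing times become irrelevant.

## 5 Preliminaries

**Lemma 1** ([8]). $\mathrm{OPT}\ge\max\{2r_{\max},\ \frac2q\sum_x d(x)r(x)\}$.

*Proof.* A route has length at least $2r(x)$ for every unit that it delivers to a customer $x$. It delivers at most $q$ units. Average over these units and sum over the routes. ∎

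**Lemma 2** (after [1]). *If an instance has at most $\sigma$ customers and $d(x)\ge\sigma q$, then some optimal solution contains a trivial route delivering $q$ units to $x$.*

*Proof.* Take an optimal solution with the fewest visits, and join each route to the customers it visits. If this bipartite graph had a cycle, we could alternately raise and lower the amounts along it until one vanished. That would preserve all loads and demands and remove a visit. So the graph is a forest, and at most $\sigma-1$ routes are non-trivial. Trivial routes therefore bring at least $q$ units to $x$, and they can be repacked so that one is full. ∎

We also use two textbook facts.

- An integer source–sink flow in an acyclic digraph with $a$ arcs is a sum of at most $a$ paths with integer multiplicities. To see this, repeatedly subtract a path until one of its arcs is empty.
- A sum of independent $0$–$1$ variables with mean $\theta$ is less than $\theta/2$ with probability at most $e^{-\theta/8}$ (Chernoff's bound, see [12]).

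## 6 Approximation Scheme

Let $0<\varepsilon\le1/2$. We obtain the ratio $1+O(\varepsilon)$ and rescale $\varepsilon$ at the end. All implied constants in this section are absolute.

### 6.1 Instance Preprocessing and Rounding

Put $\rho=\varepsilon r_{\max}/N$ and $\alpha=\varepsilon/q$. Serve the customers with $r(x)\le\rho$ by trivial routes. Draw the circles about $y$ of radii $\rho(1+\alpha)^i\le r_{\max}$, $i\ge0$, and $\lceil2\pi/\alpha\rceil$ equally spaced rays from $y$. Move each remaining customer inward to the nearest circle, and then along it to the nearest ray. Merge the customers with the same position and window into one customer, called a *slot*.

**Lemma 3.** *The trivial routes cost at most $\varepsilon\,\mathrm{OPT}$. Transferring a solution between the remaining customers and the slots, in either direction, adds at most $2\varepsilon\,\mathrm{OPT}$ to its cost.*

*Proof.* The first cost is at most $2\rho N=2\varepsilon r_{\max}$. Each unit of demand moves by at most $2\alpha r(x)$, so the second is at most $4\alpha\sum_x d(x)r(x)$. Apply Lemma 1. ∎

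### 6.2 Instance Decomposition

Put $\Delta=\lceil1/(\alpha\varepsilon)\rceil$. For a shift $j\in\{0,\dots,\Delta-1\}$, assign circle $i$ to *band* number $\lfloor(i+j)/\Delta\rfloor$. The slots of each band form a separate instance.

**Lemma 4.** *For some shift, the optima of the bands sum to at most $1+2\varepsilon$ times the optimum of the rounded instance.*

*Proof.* In an optimal solution, replace every edge $xx'$ between different bands by $xy$ and $yx'$. This splits each route into feasible routes, each serving one band.

Let $x$ and $x'$ lie on circles $i<i'$. The replacement costs $r(x)+r(x')-|xx'|\le2r(x)$, and it occurs for at most $i'-i$ shifts. Since $|xx'|\ge r(x')-r(x)\ge\alpha(i'-i)r(x)$, its average cost over the shifts is at most
$$\frac{2r(x)(i'-i)}{\Delta}\le\frac{2|xx'|}{\alpha\Delta}\le2\varepsilon|xx'| .$$
Sum over the edges. ∎

A band has at most $\sigma=p\Delta\lceil2\pi/\alpha\rceil$ slots. By Lemma 2, we lose nothing by sending full trivial routes until every demand is below $\sigma q$. Split what remains into unit demands. The resulting instance is *bounded*, meaning that demands are unit, distances to the depot are positive, and the ratio of any two such distances is at most $e^{1/\varepsilon}$. Indeed, $(1+\alpha)^{\Delta-1}\le e^{1/\varepsilon}$.

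Trying all shifts and keeping the best, we obtain the following from Lemmas 3 and 4.

**Theorem 1.** *Each subinstance constructed above is bounded and has at most $\sigma^2q=O(p^2q^5/\varepsilon^6)$ customers. Any $(1+O(\varepsilon))$-approximate solutions of these subinstances yield a $(1+O(\varepsilon))$-approximate solution of the original instance.*

### 6.3 Convoys

For the rest of Sect. 6, fix a bounded instance with $M\ge1$ customers. Delete the empty windows, so that $p\le M$. Put
$$R=3e^{1/\varepsilon},\qquad \mu=R\log2M,\qquad \xi=\varepsilon/M^2,\qquad \kappa=\lceil3R/\varepsilon^2\rceil .$$
Scale the least distance to the depot to $2$. Then move the customers, each by at most $\varepsilon/M$, to distinct points of $\xi\mathbb Z^2$. This changes the cost of any solution by at most $2\varepsilon$, a relative error $O(\varepsilon)$. Now $1\le r(x)\le R$ for all $x$. From here on $\mathrm{OPT}$ refers to this instance, so $\mathrm{OPT}\le2RM$. Note that $1/\varepsilon\le\mu$.

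Let $\Gamma$ be the set of points of $(\varepsilon/\kappa)\mathbb Z^2$ within distance $R+1$ of $y$.

- A *leg* consists of two points $u,v\in\Gamma$ and an interval $[t,t']$ of windows. It *admits* the customers that have time in $[t,t']$ and lie within $2\varepsilon$ of both $u$ and $v$.
- A *convoy* is a sequence of legs leading from $y$ to $y$, together with a positive integer *size*. Each leg starts where and when the previous one ends.
- A *plan* is a list of convoys, and its size is the sum of their sizes. Legs at different positions in a plan count as different.
- A *realization* of a plan gives each leg of a convoy of size $s$ exactly $s$ paths from $u$ to $v$. Each path visits admitted customers, possibly none, in order of time. Every customer is visited once, and a convoy of size $s$ visits at most $sq$ customers *in total*. The cost is the total length of the paths.

**Lemma 5.** *A realization of cost $C$ of a plan of size $s$ can be turned, in polynomial time, into a solution of cost at most $C+8\varepsilon s$.*

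*Proof.* Treat each convoy separately. Chain its paths, one from each leg, into closed walks, called vehicles. List its customers by leg, then by time, then by vehicle and position. Every vehicle follows the order of this list, and any walk that does so respects the windows.

Suppose that vehicle $A$ has more than $q$ customers. Then some vehicle $B$ has fewer than $q$. Let $f(j)$ count the customers of $A$ among the first $j$ of the list, together with the customers of $B$ among the rest. This function starts below $q$, ends above $q$, and changes by at most one at each step. Hence $f(j)=q$ for some $j\ge1$.

Cut $A$ and $B$ at this position of the list, inside the leg of the $j$-th customer, and exchange their tails. Both vehicles still follow the list. The endpoints and customers of that leg form a set of diameter at most $4\varepsilon$, so the cost grows by at most $8\varepsilon$. The number of vehicles with exactly $q$ customers has increased, so there are at most $s$ exchanges altogether. ∎

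**Lemma 6.** *Some plan with $\mu^{O(1)}$ legs and size $O(\mathrm{OPT})$ has a realization of cost $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* *Steps.* In each optimal route, insert a trip to the depot and back after every $R/\varepsilon$ units of length. This costs at most $2\varepsilon\,\mathrm{OPT}$. Discard the resulting routes that have no customers. There remain $m$ routes with lengths in $[2,3R/\varepsilon]$, and so $m\le\mathrm{OPT}$.

Divide each route into $\kappa$ *steps* of length at most $\varepsilon$. Move the ends of the steps to the nearest points of $\Gamma$, at a cost of at most $2\varepsilon$ per route, and call them *checkpoints*. Give each checkpoint the time of the last customer before it, or time $1$ if there is none. The final checkpoint gets time $p$ instead. Each route now realizes a convoy of size one with $\kappa$ legs. This proves the lemma if $m\le\mu^{c_0}$, where $c_0$ is a sufficiently large constant. Assume $m>\mu^{c_0}$.

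*Labels.* Label the first checkpoint of each route $0$, and let a step with $d$ customers raise the label by $\lfloor d\kappa/(\varepsilon q)\rfloor+1$. No label exceeds $\kappa/\varepsilon+\kappa$. Therefore any chain of steps with matching labels, even steps from different routes, has at most $(1+\varepsilon)q$ customers. There are $G=\mu^{O(1)}$ possible pairs (point of $\Gamma$, label).

*Handovers.* Put $b=\lfloor\varepsilon m/(GR)\rfloor$. Sort the $m(\kappa+1)$ checkpoints by time. *Mark* the time of every $(b+1)$-th one, and also the times $1$ and $p$. There are $\mu^{O(1)}$ marks, and at most $b$ checkpoints lie strictly between two consecutive marks.

For every pair (point, label), add $b$ spare vehicles that drive to the point at time $1$, wait from mark to mark, and return at time $p$. They cost $O(\varepsilon m)$ in total. For each checkpoint strictly between consecutive marks $\tau<\tau'$, let the arriving step end at $\tau'$ and the departing step start at $\tau$. At the same time, delete one spare's wait from $\tau$ to $\tau'$ at the same pair. In effect, the vehicle and the spare exchange tails.

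*Grouping.* Regard the steps and the remaining waits as units of flow between nodes (point, label, mark). Join the starts of all vehicles to a source at the depot, and their ends to a sink there. Handovers preserve flow conservation, so we have an integer flow of value $m+Gb\le2m$. The digraph has $\mu^{O(1)}$ arcs. It is acyclic, because each step or wait increases the label or the time and decreases neither.

Decompose the flow into $\mu^{O(1)}$ paths. Regard a path of multiplicity $s$ as a convoy of size $s$, and distribute the steps on each arc among the convoys that use it. Such a convoy has at most $(1+\varepsilon)sq$ customers. To meet its capacity constraint, add $\lceil\varepsilon s\rceil$ empty vehicles.

An empty vehicle costs no more than any other vehicle of its convoy, and it costs at most $\mu^{O(1)}$. So the total cost and size grow by at most a factor $1+\varepsilon$ and an additive term $\mu^{O(1)}$. That term does not depend on $c_0$, and it is at most $\varepsilon m$ when $c_0$ is large enough. ∎

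### 6.4 Dissection of Space and Time

Let $h$ be the least integer with $L:=2^h\xi\ge4R$. Then $2\log M+2\le h=O(\mu)$. A *quadtree* has the root square
$$(-L/4-a_1,\,-L/4-a_2)+[0,L)^2,$$
where $a_1,a_2\in[0,L/2)$ are multiples of $\xi$. The root contains all customers. Squares are quartered repeatedly down to side $\xi$. We write $|Q|$ for the side of a square $Q$.

A *box* is a pair $(Q,I)$ of a square and an interval of windows. It contains the customers in $Q$ with time in $I$, and it is *long* if $I$ has more than one window. A *dissection* is a tree of boxes that starts from the root square with all windows. Boxes of side $\xi$ are leaves, and each contains at most one customer. Every other box is either *cut in time*, by splitting $I$ into two intervals, or *cut in space*, by quartering $Q$.

An *edge* of a realization is a pair of consecutive customers on a path. The *box of an edge* $e$ is the smallest box of the dissection containing both ends, and $\lambda(e)$ denotes its side. The edge is *bad* if its box is long and is cut in space.

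**Lemma 7.** *There are a plan with $\mu^{O(1)}$ legs and size $O(\mathrm{OPT})$, a realization of it of cost $(1+O(\varepsilon))\mathrm{OPT}$, a quadtree and a dissection, such that no edge is bad and $\sum_e\lambda(e)\le\mu^{O(1)}\mathrm{OPT}$.*

*Proof.* Take the realization from Lemma 6, and let $H$ be its number of legs. Let $\mathcal P$ be the set of its paths that visit customers, each regarded as a sequence of customers.

*Step 1: the quadtree.* For an edge $e$, let $Q(e)$ be the smallest square containing both ends. Put $\Psi(P)=\sum_{e\in P}|Q(e)|$ and $\Psi=\sum_{P\in\mathcal P}\Psi(P)$. For uniformly random $a_1,a_2$, the squares of side $\ell<L$ separate the ends of $e$ with probability at most $2|e|/\ell$. Since $|Q(e)|$ is twice the largest separating side, its mean is at most $4h|e|$. Fix a quadtree with $\Psi=O(h)\mathrm{OPT}$.

Put $K=\lceil h/\varepsilon\rceil$ and $W=hK^2H$. As $|\mathcal P|=O(H\cdot\mathrm{OPT})$, we can choose $\gamma\in(0,1)$ with $1/\gamma=\mu^{O(1)}$ and
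$$2\gamma W\sum_{P\in\mathcal P}(R+\Psi(P))\le\varepsilon\,\mathrm{OPT}.\tag{2}$$
Put $\beta=\gamma/(8W)$.

*Step 2: the dissection.* The time of an edge is that of its second end. After window $t$, a path is located at its last customer of time at most $t$, or at its first customer if there is none. Let $k_Q(t)$ count the paths located in $Q$ after window $t$.

Call $e$ an *event* of $Q$ if $Q\subseteq Q(e)$ and $Q$ contains an end of $e$. A path can enter or leave $Q$ only through an event of $Q$. The squares having $e$ as an event have total side at most $3|Q(e)|$.

Give each square $Q$ its own *marks*. The first is $1$. The mark after $\tau<p$ is the least $\tau'$ such that more than $\beta k_Q(\tau)$ events of $Q$ have time in $(\tau,\tau']$, or $p$ if there is no such $\tau'$. If $\tau'<p$ and that interval has $E$ events, then
$$k_Q(\tau'-1)+k_Q(\tau')\le2(k_Q(\tau)+E)\le4E/\beta .$$
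Summing over all squares and all their marks other than $1$ and $p$ gives
$$\sum_Q|Q|\sum_{\tau}\bigl(k_Q(\tau-1)+k_Q(\tau)\bigr)\le12\Psi/\beta.\tag{3}$$

Define the dissection as follows. If a non-leaf box $(Q,I)$ is long and $I$ contains a mark of $Q$, cut it in time next to that mark. Otherwise cut it in space.

*Step 3: the sample.* Let $\tau<\tau'$ be consecutive marks of $Q$, and put $k=k_Q(\tau)$. The open interval $(\tau,\tau')$ is a *gap* of $Q$, and it contains at most $\beta k$ events of $Q$. Hence at least $k/2$ paths are located in $Q$ after window $\tau$ and have no event of $Q$ in the gap. Call them its *residents*.

The gap is *busy* if it contains the time of an edge $e$ with $Q(e)=Q$. In that case $\beta k\ge1$. There are fewer than $M$ edges, and so fewer than $M$ busy gaps in all.

Sample each path of $\mathcal P$ independently with probability $\gamma$. In a busy gap, the mean number of sampled residents is at least $\gamma k/2=4W\beta k\ge4W$. So fewer than $2W\beta k$ are sampled with probability at most $e^{-W/2}<1/(2M)$. By (2), Markov's inequality and the union bound, we can fix a sample that has at least $2W\beta k$ residents of every busy gap and satisfies
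$$W\sum_{P\text{ sampled}}(R+\Psi(P))\le\varepsilon\,\mathrm{OPT}.\tag{4}$$

*Step 4: the spares.* Give each square of side greater than $\xi$ a numbered set of $K^2$ *stations*, the centers of its $K\times K$ subdivision. For each sampled path $P$, create $W$ *spares*: one for every choice of a side $\ell>\xi$, a station number $j$, and a leg.

From time $1$ to time $p$, this spare waits at station $j$ of the square of side $\ell$ that currently contains $P$. Whenever an edge $e$ of $P$ changes that square, the spare copies the move at the time of $e$. The copied move lies inside $Q(e)$.

Connect each spare to the endpoints of its leg. Every leg gains the same number of paths, and we increase the convoy sizes by that number. By (4), there are at most $\varepsilon\,\mathrm{OPT}$ spares, and their total length is $O(\varepsilon)\mathrm{OPT}$.

Record a *stop* (station, time) of a spare at both ends of each stay, and at all marks of the station's square in between. The stops of a path in $\mathcal P$ are its customers. A *link* is a pair of consecutive stops, so it is an edge, a copy of an edge, or a wait.

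We regard a station of $Q$ as lying in $Q$ and its ancestors, but in no smaller square. Accordingly, cutting $(Q,I)$ in space also produces a leaf $(z,I)$ of side $0$ for each station $z$ of $Q$. Boxes, $\lambda$ and badness are now defined for all links. A wait is never bad, and the smallest square containing a copy of $e$ is $Q(e)$.

We claim that the sum of $\lambda$ over all links is at most $\mu^{O(1)}\mathrm{OPT}$.

- Links separated by cuts in space contribute at most $(W+1)\Psi$.
- A cut between times $t$ and $t+1$, in a box with square $Q$, separates at most $(W+1)k_Q(t)$ links. By (3), the cuts made for marks other than $1$ and $p$ contribute at most $12(W+1)\Psi/\beta$.
- The marks $1$ and $p$ are already isolated in the root square. These cuts contribute $O(R)$ per path or spare.

*Step 5: the handovers.* Let $a\to a'$ be a bad link with box $(Q,I)$. Then $I$ has no mark of $Q$, so it lies in a gap $(\tau,\tau')$ of $Q$, and this gap is busy. The link is an event of $Q$ or a copy of one. Hence at most $(W+1)\beta k\le2W\beta k$ bad links belong to this gap, and we can give each its own sampled resident.

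Let $z$ be the station of $Q$ nearest to $a$. One spare of the chosen resident belongs to the same leg as the link and waits at $z$ from $\tau$ to $\tau'$. Exchange tails with it, replacing
$$a\to a',\quad(z,\tau)\to(z,\tau')\qquad\text{by}\qquad a\to(z,\tau'),\quad(z,\tau)\to a'.$$
Do this for all bad links. No link is used twice, and the result has four properties.

- Every stop keeps its in-degree and out-degree. New links strictly increase time, so no cycle arises. Each leg thus still has time-ordered paths, with the same sets of starts, ends and customers.
- A handover adds length at most $2|az|\le2|Q|/K$. By (4), the total is at most $2(\Psi+\varepsilon\,\mathrm{OPT})/K=O(\varepsilon)\mathrm{OPT}$.
- No new link is bad. It can be separated in space only in a box with square $Q$. That box contains a mark of $Q$, so it is not long.
- The sum of $\lambda$ at most doubles. Indeed, the deleted wait joins two marks of $Q$, so it is separated by a cut in time. Its box therefore contains $Q\times[\tau,\tau']$, and hence all four stops.

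*Step 6: deleting the stations.* Shortcut all stops at stations. This gives a realization of the required cost. Each of its edges $e$ replaces a chain of links, and these chains share no link.

Let $B$ be the smallest box containing the whole chain of $e$. It contains two customers, so it is not a leaf, and its cut separates some link $f$ of the chain. Thus $\lambda(e)\le\lambda(f)$, which gives the bound on $\sum_e\lambda(e)$.

Suppose that $e$ is bad. Its box is $B$ or a descendant of $B$, so $B$ is long. All times in the chain lie in the interval of the box of $e$, so the cut of $B$ cannot be a cut in time. Then $f$ is bad, a contradiction. ∎

### 6.5 Approximation Algorithm for Subinstances

**Lemma 8.** *Suppose we are given a plan with $H=\mu^{O(1)}$ legs and size $O(RM)$, a quadtree, and a positive integer $J=\mu^{O(1)}$. Assume that some realization, with cost $C$ and $\nu$ paths, has no bad edge in some dissection. Then in time $2^{\mu^{O(1)}}$ we can find a realization of cost at most*
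$$C+\frac3J\Bigl(\sum_e\lambda(e)+L\nu\Bigr).$$

*Proof.* Divide every square into $J\times J$ *pixels*. Each pixel lies in one pixel of the parent square.

A *cover* of a box is a partition of its customers into time-ordered sequences, each assigned to a leg that admits all its members. The *signature* of a sequence consists of its leg and the pixels of its first and last customers. The *profile* of a cover records the number of sequences with each signature and the number of customers on each leg. A box has at most $(M+1)^{HJ^4+H}$ profiles, and there are at most $4^{h+1}p^2$ boxes.

For each box and profile, we store the cover of least price among those built by the following rules. Covers of leaves are enumerated and have price zero. For any other box, try every cut and every choice of stored covers of the parts. Take their union, and join sequences of the same leg as follows.

- After a cut in time, a sequence of the earlier part may be followed by one of the later part. Enumerate the number of joins for each pair of signatures.
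- After a cut in space of a long box, make no joins.
- After a cut in space of a box with one window, allow any joins. Make them one at a time, and find the cheapest way to each profile as a shortest path in an acyclic graph on the profiles.

The price of a join is the largest distance between the two pixels involved, and prices add up. The available joins, their prices and the resulting profile depend only on the profiles of the parts. The table is therefore filled in time $2^{\mu^{O(1)}}$.

At the root, keep the profiles in which every convoy of size $s$ has at most $sq$ customers and at most $s$ sequences on each leg. Connect each sequence to the endpoints of its leg, again pricing by the farthest point of the pixel. Complete each leg to $s$ paths with empty ones, priced at their length. Return the realization of least price. Its cost is at most its price.

Now restrict the assumed realization to each box of its dissection, keeping the edges with both ends inside. Since no edge is bad, these covers arise from one another by the rules above. By induction, the stored cover with the same profile has no greater price. Finally, the price of an edge $e$ exceeds its length by at most $3\lambda(e)/J$, and the two end connections of a path are together overpriced by at most $3L/J$. ∎

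The algorithm for a bounded instance tries every quadtree and every plan within the bounds of Lemma 7, using $\mathrm{OPT}\le2RM$ to bound the size. There are $2^{\mu^{O(1)}}$ choices. For each one, it runs the procedure of Lemma 8 and applies Lemma 5 to the realization found, if any. It outputs the cheapest solution.

For the choice provided by Lemma 7, we have $\sum_e\lambda(e)+L\nu\le\mu^{O(1)}\mathrm{OPT}$. A suitable $J=\mu^{O(1)}$ therefore makes the error in Lemma 8 at most $\varepsilon\,\mathrm{OPT}$. Lemma 5 adds $O(\varepsilon)\mathrm{OPT}$. Randomness was used only in the analysis, so we have proved the following.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. For a bounded instance with $M$ customers, with any capacity and any number of windows, a $(1+O(\varepsilon))$-approximate solution can be found deterministically in time $2^{(2^{1/\varepsilon}\log2M)^{O(1)}}$.*

## 7 Time Complexity Bounds

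The polar grid has $O((q/\varepsilon)\log(N/\varepsilon))$ circles and $O(q/\varepsilon)$ rays. We form the slots by sorting the customers by radius and by angle, and merging these lists with the circles and the rays. This takes time $O(n\log n)+(pq/\varepsilon)^{O(1)}\log2N$.

A band is determined by an interval of $\Delta$ consecutive indices. Over all shifts, there are thus $(q/\varepsilon)^{O(1)}\log2N$ bands. The number of full trivial routes for a slot is found by one division. By Theorems 1 and 2, each band then takes time $2^{(2^{1/\varepsilon}\log2pq)^{O(1)}}$.

To return to the original customers, go through those of each slot in order. Assign their demand first to the computed routes, and then, in blocks of $q$, to the full trivial routes. Blocks within a single customer are output together. This takes time linear in $n$ and the total size of the bounded subinstances.

Dividing $\varepsilon$ by an absolute constant gives the main result.

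**Theorem 3.** *There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1)$, the scheme finds a $(1+\varepsilon)$-approximate solution of the planar single-depot CVRPTW-SD of Sect. 3 within time (1).*

The bound in [11, Theorem 2] has the form $O(n\log n)+D^{(\log D)^{O(1/\varepsilon)}}\log2N$, where $D\ge4pq$ is polynomial in $pq/\varepsilon$. Factors polynomial in $p/\varepsilon$ are absorbed by the exponent. Since $(2^{1/\varepsilon}\log2pq)^c\le(\log D)^{2c/\varepsilon}$, Theorem 3 implies that bound.

**Corollary 1.** *Let $0<\delta\le1/(2c)$. For every fixed $\varepsilon\in(0,1)$, the scheme runs in time $O(n\log N)$ on instances with $\max\{p,q\}\le2^{\log^\delta n}$.*

*Proof.* The exponent in (1) is $O(\sqrt{\log n})$, so the second term is $n^{o(1)}\log2N$. Also, $n\le N$. ∎

**Corollary 2.** *For fixed $p$ and $q$, the scheme is an EPTAS with running time $O(n\log n)+2^{2^{O(1/\varepsilon)}}\log2N$.*

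## 8 Conclusion

We have given a self-contained proof of the theorem of [11] for the planar single-depot problem with disjoint time windows and splittable demand, with $\delta$ independent of $\varepsilon$. The reduction to small instances is an averaging argument. Within those instances, capacities and time windows are both handled by exchanging the tails of two nearby vehicles.

We have not optimized $c$, and the scheme is of theoretical interest only. The argument does not cover unsplittable demand, overlapping windows or positive travel times, and it does not give polynomial time for unrestricted $p$ and $q$.
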